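# A Dichotomy for Site Constraints in Security Games against Quantal Response

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GOSAQ algorithm of Yang, Ordóñez and Tambe computes an ε-optimal defense against a quantal response (QR) attacker with O(log 1/ε) convex programs, provided that the only constraint is an upper bound on total coverage. We ask which assignment constraints are compatible with this guarantee.

We consider many sites that share a budget, each restricted by the same fixed family of assignments, with bounded payoffs and a fixed rationality parameter. If the family has a geometric property that we call *neutrality*, the game is solvable in time polynomial in the input length and log(1/ε). Otherwise it is weakly NP-hard. In that case the optimal dependence of the running time on accuracy is ε^{-1/2}, up to subpolynomial factors, under the Strong Exponential Time Hypothesis (SETH). The same bounds hold without assignment constraints once the defender must use all her resources, even within the parameter ranges of the original experiments. We also characterize the assignment families on which GOSAQ is always correct. On every other family, suitable attacker payoffs create a local optimum that loses almost the whole range of the defender's payoffs.

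**Keywords:** Security Games, Quantal Response, Complexity Dichotomy, Lower Bounds

## 1. INTRODUCTION

Yang, Ordóñez and Tambe [16] gave two algorithms for security games against a QR attacker. GOSAQ combines binary search with a change of variables that makes each subproblem convex. Assignment constraints destroy this convexity, and GOSAQ then relies on a local solver. PASAQ handles such constraints through a mixed-integer program with O(1/ε) segments per target for fixed payoffs. Their work leaves open whether this loss of efficiency is necessary, and which constraints are responsible.

For a perfectly rational attacker, the role of constraints is well understood [7, 14], and every game in this paper reduces to polynomially many linear programs of polynomial size [5]. Less is known for a QR attacker. BLADE [15] treats constraints by cutting planes, and convex reformulations are known for related logit models of pricing and product attributes [11]. Existing hardness results use features that are absent here, such as sequential moves [8], or several customer types with discrete prices [17]. Continuous knapsack problems with general S-shaped returns are NP-hard [3]. That result does not settle our question, since GOSAQ solves such a problem efficiently when the returns come from a QR attacker. To our knowledge, no published lower bound applies to the model of [16].

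We make three contributions. First, we characterize the assignment families on which a local solver always answers GOSAQ's subproblems correctly (Theorem 1). On all other families no change of variables can convexify every subproblem. Second, we show that replacing the budget Σxᵢ ≤ M by Σxᵢ = M makes the problem NP-hard (Theorem 2). This distinction is easy to miss: the text of [16] describes marginals that sum to M, while its program uses the inequality. Third, and mainly, we classify all fixed site constraints, for bounded payoffs and fixed rationality (Corollary 2). Neutral constraints admit running time polynomial in log(1/ε). All others admit ε^{-1/2} up to logarithmic factors and, under SETH, no smaller exponent. The tractable class extends well beyond the reach of GOSAQ, while the hard class already contains an air marshal's round trip.

We borrow several ideas. Binary search on the utility comes from [16], and reductions from number partitioning appear in [8, 17]. Grids of width √ε are used in nonconvex quadratic programming [12], and matrix searching is a known way to speed up convolutions [2, 4]. The main new steps are Lemmas 3 and 4, which show that neutrality is exactly the dividing line.

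## 2. PROBLEM STATEMENT

### 2.1 Defense against Quantal Response

Target i has defender payoffs $R_i^d>P_i^d$ and attacker payoffs $R_i^a>P_i^a$. When it is covered with probability $x_i$, an attack on it yields

$$U_i^d(x_i)=x_iR_i^d+(1-x_i)P_i^d,\qquad U_i^a(x_i)=x_iP_i^a+(1-x_i)R_i^a .$$

The attacker chooses i with probability proportional to $e^{\lambda U_i^a(x_i)}$, where λ > 0. We write $U(x)$ for the defender's expected utility and $p^*$ for its maximum. A feasible x is *ε-optimal* if $U(x)\ge p^*-\varepsilon$. Table 1 lists further notation.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\theta_i,\ \beta_i,\ \alpha_i$ | $e^{\lambda R_i^a},\ \ \lambda(R_i^a-P_i^a),\ \ R_i^d-P_i^d$ |
| $D(x)$ | $\sum_i\theta_ie^{-\beta_ix_i}$ |
| $\lvert x\rvert$ | total coverage $\sum_i x_i$ |
| $\mathcal A,\ \mathcal P$ | a nonempty family of assignments (sets, or 0/1 vectors) and its convex hull |
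| $s_0$ | smallest size of a member of $\mathcal A$ |

For a threshold r, the subproblem CF-OPT of [16] minimizes

$$F_r(x)=D(x)\,(r-U(x))=\sum_i f_i(x_i),\qquad f_i(t)=\theta_i\,(r-U_i^d(t))\,e^{-\beta_it}.$$

Its minimum is nonpositive exactly when $r\le p^*$. Differentiating gives

$$f_i'(t)=\theta_ie^{-\beta_it}\big(\beta_i(U_i^d(t)-r)-\alpha_i\big).\tag{1}$$

Let $\hat x_i\in\mathbb R$ be the zero of $f_i'$. We use two consequences of (1).

* **(F1)** $f_i'$ is strictly increasing on $(-\infty,\hat x_i]$ and positive on $(\hat x_i,\infty)$. The only zero of $f_i''$ is simple and lies at $\hat x_i+1/\beta_i$.
* **(F2)** Every function $(p+qt)e^{-\beta t}$ with q, β > 0 occurs as $f_i'$. Take r = 0, $R_i^a=0$, $P_i^a=-\beta/\lambda$, $\alpha_i=q/\beta$ and $P_i^d=(p+\alpha_i)/\beta$.

### 2.2 Site Constraints

Fix $\mathcal A\subseteq\{0,1\}^k$ and a rational λ > 0. An instance of SITES($\mathcal A$) has n sites of k targets each, rational payoffs in [−10, 10], and an integer budget $M\ge ns_0$. The task is

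$$\max\ U(x^1,\dots,x^n)\quad\text{s.t.}\quad x^j\in\mathcal P\ \ \forall j,\qquad \sum_j|x^j|\le M .$$

This is problem P2 of [16] with assignment set $\mathcal A^n$. As in P2, the budget constrains the marginals.

The problem FULL maximizes U over $x\in[0,1]^n$ with $|x|=M$, under the same conventions. It is problem P1 of [16] with an equality budget. In both problems L denotes the input length, and hidden constants may depend on $\mathcal A$ and λ.

**Definition 1.** Let $x\in\mathcal P$, let G be the smallest face of $\mathcal P$ containing x, and let V be the linear space parallel to G. Target i is *locked* at x if $x-\delta e_i\notin\mathcal P$ for every δ > 0. An *exchange* at x is a nonzero vector of V with inclusion-minimal support. The family $\mathcal A$ is *neutral* if, at every x, each exchange d that moves a locked target has $\sum_i d_i=0$.

Both notions depend only on G, so neutrality is a finite condition. The following families are neutral.

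* Families closed under subsets. A locked target has $x_i=0$, so no exchange moves it.
* Families whose members all have the same size.
* Generalized matroids, such as "cover between a and b targets". Their edges are parallel to vectors $e_i$ or $e_i-e_j$, hence so are their exchanges, and $e_i\in V$ means that i is not locked.
* Products of neutral families, since an exchange lies in one factor.

The round trip {00, 11} is not neutral. Neither is the precedence rule {00, 10, 11}, nor the choice {100, 011} between a short and a long patrol.

## 3. GOSAQ: LOCAL OPTIMA

In this section only, $\mathcal A$ is an arbitrary assignment family for the whole game, with every member within the budget. The feasible region is therefore $\mathcal P$, and payoffs are unrestricted. A point x is *stationary* if $\nabla F_r(x)\cdot(y-x)\ge0$ for all $y\in\mathcal P$. Such points are what GOSAQ's local solver returns.

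Let Z be the set of targets covered by every assignment. We say that $\mathcal A$ *allows withdrawal* if one of the following holds:

* **(W1)** $S\setminus\{i\}\in\mathcal A$ whenever $S\in\mathcal A$ and $i\in S\setminus Z$;
* **(W2)** $\mathcal A$ contains every singleton and every nonempty subset of each of its members.

**Theorem 1.** *Let λ > 0.*

*(a) If $\mathcal A$ allows withdrawal then, for all payoffs and all r, every stationary x with $F_r(x)\ge0$ minimizes $F_r$ globally. A local solver therefore decides correctly whether $r\le p^*$.*

*(b) Otherwise, for every η ∈ (0, 1/2), there are defender payoffs in [0, 1], attacker payoffs depending on η, and an assignment S with $U(S)\le\eta$ and $p^*\ge1-\eta$. This S is a strict local maximum of U, and a strict local minimum of $F_r$ for every r ∈ [0, 1−η].*

PROOF. (a) Assume (W1), and let $I=\{i\notin Z: f_i'(x_i)>0\}$. Coordinates outside Z can be lowered freely, so stationarity forces $x_i=0$ on I. By (F1), $f_i$ is increasing on [0, 1] for i ∈ I, and lies above its tangent at $x_i$ for $i\notin I\cup Z$. Given $y\in\mathcal P$, let $y'\in\mathcal P$ be y with the coordinates in I set to zero. Then

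$$F_r(y)-F_r(x)\ge\nabla F_r(x)\cdot(y'-x)\ge0 .$$

Now assume (W2). Since $F_r(x)\ge0$, some j has $U_j^d(x_j)\le r$, so $f_j'(x_j)<0$. Stationarity against $e_j$ gives $\nabla F_r(x)\cdot x<0$. Thus x is also stationary for $\mathcal A\cup\{\emptyset\}$, which satisfies (W1).

(b) Take a pair (S, i) violating (W1). Let J consist of $S\setminus\{i\}$ and all targets that no assignment covers. We can choose the pair so that J is nonempty. Otherwise every target is coverable, Z is empty, and only singletons violate (W1), which implies (W2).

Put ξ = η/4. Give the defender $(P^d,R^d)=(0,\xi)$ on J and $(1-\xi,1)$ elsewhere. Give the attacker $(P^a,R^a)=(-1/(2\lambda),0)$ on J, the same pair lowered by C outside $J\cup\{i\}$, and $(-H,H)$ at i. For large C and H we have $U(S)\le\eta$. An assignment omitting i exists because $i\notin Z$, and its utility exceeds 1−η for large H.

Fix C and let r ∈ [0, 1−η]. The last factor in (1) is at most −ξ/2 on J and at least ξ/2 outside $J\cup\{i\}$. Every $T\in\mathcal A\setminus\{S\}$ differs from S at some $j\ne i$, because $S\setminus\{i\}\notin\mathcal A$. Each such j contributes to $\nabla F_r(S)\cdot(T-S)$ a positive amount bounded below independently of H and r. Meanwhile $f_i'(1)\to0$ uniformly in r as H → ∞.

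So for large H all these inner products are positive, and S is a strict local minimum of $F_r$. Taking r = U(S) shows that S is a strict local maximum of U. □

Part (a) is a modest extension of the convexity argument in [16]. The new part is the converse, which also rules out other substitutions.

**Corollary 1.** *If $\mathcal A$ does not allow withdrawal, there are payoffs and a threshold r such that no continuous map φ from a convex set onto $\mathcal P$ makes $F_r\circ\varphi$ convex.*

PROOF. Such a map would make $\{x\in\mathcal P:F_r(x)\le0\}$ connected. For r = U(S), this set has the isolated point S and also contains the optimum. □

## 4. LOWER BOUNDS: SUBSET SUM + SWITCHES

We now turn from GOSAQ to arbitrary algorithms. Abboud et al. [1] proved that, under SETH, for every ζ > 0 there is a δ > 0 such that Subset Sum with N items and target T cannot be solved in time $O(T^{1-\zeta}2^{\delta N})$.

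### 4.1 The Reduction

A switch is a small group of sites that prefers one of two levels of total coverage, with an adjustable distance between the levels. For FULL, a site is a single target.

**Definition 2.** A *switch* consists of constants μ and c > 0, rationals r and $0<\eta\le\gamma_0/2$, and a rational affine function b. For each rational $\gamma\in[\gamma_0-\eta,\gamma_0+\eta]$ it specifies payoffs for a constant number of sites. Every coverage x allowed by these sites must satisfy

$$F_r(x)+\mu(|x|-b(\gamma))\ \ge\ c\cdot\operatorname{dist}\big(|x|-b(\gamma),\{\pm\gamma/2\}\big)^2.\tag{2}$$

For each sign, the left side must vanish at some x with $|x|-b(\gamma)=\pm\gamma/2$. For SITES we also require μ > 0.

Payoffs in a switch may be real and may have R = P. They must be computable to ℓ bits in time polynomial in ℓ and the length of γ.

**Lemma 1.** *If SITES($\mathcal A$) or FULL has a switch, then finding an ε-optimal strategy is NP-hard when ε is given in binary. Under SETH, it cannot be done in time $\mathrm{poly}(L)\,\varepsilon^{-1/2+\zeta}$ for any ζ > 0.*

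PROOF. Take a Subset Sum instance with N items, each at most T, whose total $\Sigma$ is at least T. Append the item $|\Sigma-2T|$ and at least N+1 zeros. This gives a list $z_1,\dots,z_m$ with m = O(N), where we make m even and $m\,b(\gamma_0)$ an integer. The instance is positive exactly when there are signs $\sigma_j=\pm1$ with $\sum\sigma_jz_j=0$ and $\sum\sigma_j=0$. Set

$$W=\sum_jz_j=O(NT),\qquad \delta=\frac{\eta}{2W},\qquad \gamma_j=\gamma_0+\delta\Big(z_j-\frac Wm\Big).$$

Use one switch for each $\gamma_j$, with budget $M=\sum_jb(\gamma_j)=m\,b(\gamma_0)$.

In a positive instance $\sum\sigma_j\gamma_j=0$. The corresponding levels use the budget exactly and give $F_r=0$. Hence $p^*\ge r$.

In a negative instance $|\sum\sigma_j\gamma_j|\ge\delta$ for all signs. Indeed, if $\sum\sigma_j=0$ the sum is a nonzero multiple of δ. Otherwise its absolute value is at least $\gamma_0-2\delta W\ge\eta\ge\delta$.

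For a feasible x, let $\rho_j$ be the distance in (2) for switch j. Let $s=M-|x|\ge0$, which is zero for FULL. Then $s+\sum\rho_j\ge\delta/2$, and summing (2) gives

$$F_r(x)\ge c\sum_j\rho_j^2+\mu s=\Omega(\delta^2/m).$$

Since D = O(m), we obtain $p^*\le r-\Delta$ with $\Delta=\Omega(N^{-4}T^{-2})$.

On bounded payoffs, U is Lipschitz in the payoff vector in the maximum norm, with a constant independent of m. We may therefore round the payoffs to rationals of O(log(NT)) bits with R > P, changing U by at most Δ/10.

Evaluating a (Δ/10)-optimal strategy now decides the instance. An algorithm with the stated running time would solve Subset Sum in time $T^{1-2\zeta}\mathrm{poly}(N,\log T)$, contradicting [1]. □

### 4.2 Switches with No Assignment Constraint

**Lemma 2.** *FULL has a switch with λ = 0.76, attacker payoffs $(P^a,R^a)=(-10,10)$ at every target, $R^d\in[1,10]$ and $P^d\in[-10,-1]$.*

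PROOF. All targets share θ and β = 15.2. Take r = 3, $\gamma_0=0.4$ and a = 1−γ. The first target has $U^d(t)=3+B(t-t_0)$ with B > 0, so its cost is

$$f(t)=-\theta B(t-t_0)e^{-\beta t}.$$

Choose $t_0$ so that the tangent to f at a passes through (1, f(1)). This is an affine equation in $t_0$. Its coefficient is nonzero because $e^{-\beta t}$ is strictly convex.

The inflection point $t_0+2/\beta$ must then lie in (a, 1). Also $f'(a)=f'(\xi)$ for some ξ ∈ (a, 1). Since f′ increases up to the inflection point, ξ lies beyond it, and so $f'(a)>0$. Therefore

$$a-2/\beta<t_0<a-1/\beta .$$

At $\gamma_0$ take B = 10 and let $\nu=f'(a)>0$. Then $0.468<t_0<0.535$, so $P^d\in(-2.4,-1.6)$ and $R^d\in(7.6,8.4)$. For other γ, choose B so that $f'(a)=\nu$. By continuity the payoffs stay in range if η is small.

The difference between f and its tangent has a double zero at a and a zero at 1. By (F1) and Rolle's theorem it has no others, counting multiplicity. It therefore equals $(t-a)^2(1-t)$ times a nonvanishing continuous function of (t, γ), which is positive because $f''(a)>0$. Put $\kappa=(f(a)+f(1))/2<0$. Compactness gives a constant $c_1>0$ with

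$$f(t)-\kappa-\nu\big(t-1+\gamma/2\big)\ge c_1\operatorname{dist}(t,\{a,1\})^2\qquad(0\le t\le1),$$

with equality at a and 1.

Add J targets with $P^d=-1$ and $R^d=3+\kappa e^{\beta}/(J\theta)$, where the constant J is large enough that $R^d\in(1,3)$. By (1), each has a decreasing cost $\tilde f$, and $\tilde f(1)=-\kappa/J$. Thus

$$\tilde f(t)+\kappa/J-\nu(t-1)\ge\nu(1-t).$$

Adding these inequalities gives (2) with μ = −ν and $b(\gamma)=J+1-\gamma/2$. All payoffs are explicit expressions in γ and exponentials, with denominators bounded away from zero. □

Lemmas 1 and 2 give the following.

**Theorem 2.** *Finding an ε-optimal strategy for FULL is NP-hard when ε is given in binary. Under SETH, it cannot be done in time $\mathrm{poly}(L)\,\varepsilon^{-1/2+\zeta}$ for any ζ > 0. This holds for λ = 0.76, rewards in [1, 10], penalties in [−10, −1], and identical attacker payoffs at all targets.*

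These are the parameter ranges of the experiments in [16]. GOSAQ's guarantee thus depends on the defender's freedom to leave resources idle.

### 4.3 Switches with Site Constraints

The next construction gives a locked target an increasing concave cost, and gives the other targets nearly quadratic costs. Together they form two wells on a face of $\mathcal P$.

**Lemma 3.** *If $\mathcal A$ is not neutral, then SITES($\mathcal A$) has a switch for every fixed λ > 0.*

PROOF. Let $x^0$, G, V and an exchange d witness the failure of neutrality. Say that target 1 is locked, $d_1\ne0$ and $\sum d_j\ne0$. We may take $x^0$ rational. We use coordinates $v=x-x^0$, also for points of G and $\mathcal P$.

*Step 1: Geometry.* The tangent cone at $x^0$ does not contain $-e_1$. Hence some g with $g_1>0$ satisfies $g\cdot v\ge0$ on $\mathcal P$. After adding a small multiple of a vector exposing G and rescaling, we may assume that g is rational, $g_1=1$, and $g\cdot v$ vanishes on $\mathcal P$ exactly on G. Then $g\perp V$. Writing points as mixtures of vertices gives a constant $c_0>0$ with

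$$g\cdot v\ge c_0\operatorname{dist}(v,G)\qquad(v\in\mathcal P).\tag{3}$$

Let $Q(v)=\sum_{j\ge2}w_jv_j^2$, where $w_j=1$ on the support of d and $w_j=C$ elsewhere. Since $e_1\notin V$, Q is positive definite on V. Let u minimize Q over $\{v\in V:v_1=1\}$.

As C → ∞, u stays bounded and its entries outside the support of d tend to zero. By minimality of that support, $u\to d/d_1$. Fix a rational C with $\sum u_j\ne0$, and rescale the weights so that Q(u) = 1. Optimality of u gives

$$Q(v)-v_1^2=Q(v-v_1u)\qquad(v\in V).\tag{4}$$

Fix a rational $\tau_0\in(0,1)$ such that $\pm\tau_0u$ lie in the relative interior of G.

*Step 2: Costs.* The parameters are $0<\beta\le1/2$, $\beta'\ge0$, τ near $\tau_0$, and a real p. Define

$$\varphi_1(t)=(p+t)e^{-\beta t}.$$

Let $\rho-2\omega t$ be the affine function that agrees with $\varphi_1+1$ at $t=\pm\tau$, and put

$$\Phi(v)=\rho\,g\cdot v+\omega\,(Q(v)-v_1^2).$$

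For j ≥ 2, let $\varphi_j(t)=(p_j+q_jt)e^{-\beta't}$. Here $p_j+q_jt$ interpolates

$$(\rho g_j-1+2\omega w_jt)\,e^{\beta't}$$

at $t=\pm\tau u_j$, and is its tangent at 0 if $u_j=0$. Finally, set

$$\Psi(v)=\sum_j\int_0^{v_j}(\varphi_j(t)+1)\,dt .$$

By construction $\nabla\Psi=\nabla\Phi$ at $\pm\tau u$. By (4), both points are therefore critical points of Ψ on G. We determine p by

$$\Psi(\tau u)=\Psi(-\tau u).\tag{5}$$

This equation is affine in p, with coefficients continuous in (τ, β′).

*Step 3: The case β′ = 0, τ = τ₀.* Here $\Psi(v)=\Phi(v)+\psi(v_1)$, where ψ′ is $\varphi_1$ minus its chord over [−τ, τ]. Since $\Phi(\pm\tau u)=0$, equation (5) says that $\varphi_1$ and its chord have equal integrals. The coefficient of p is nonzero by strict convexity of $e^{-\beta t}$, so p is uniquely determined.

For this p, $\varphi_1''$ must vanish somewhere in (−τ, τ). Writing $y=\beta(p+t)$, we have

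$$\varphi_1'=(1-y)e^{-\beta t},\qquad \varphi_1''=\beta(y-2)e^{-\beta t},\qquad \varphi_1'''=\beta^2(3-y)e^{-\beta t}.$$

Thus y = 2 somewhere in (−τ, τ), and so 1 < y < 3 throughout [−1, 1]. On this interval,

$$\varphi_1>\frac1{2\beta},\qquad -4<\varphi_1'<0,\qquad \varphi_1'''>0 .$$

In particular $\rho>1/(2\beta)$ and $0<\omega<2$.

The function $\psi-\psi(\tau)$ has double zeros at ±τ and a positive fourth derivative. By the Hermite remainder formula, it is at least $c_1(t^2-\tau^2)^2$ on [−1, 1] for some $c_1>0$. With (4), this gives

$$\Psi(v)-\Psi(\tau u)\ge\omega\,Q(v-v_1u)+c_1(v_1^2-\tau^2)^2\qquad(v\in G).$$

So Ψ has exactly two minimizers on G, and its Hessian along V is positive definite at both.

The bounds on $\varphi_1'$ and ω also show that $\|\nabla\Psi-\rho g\|$ is bounded on $\mathcal P$ independently of β. Since $\rho>1/(2\beta)$, we can fix a rational $\beta\le\min(1/2,\lambda)$ so small that

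$$\|\nabla\Psi-\rho g\|<\rho c_0/2\quad\text{on }\mathcal P.\tag{6}$$

*Step 4: Perturbation.* Near $(\tau,\beta')=(\tau_0,0)$, the solution p of (5) varies continuously, and Ψ varies continuously in the C² norm. The following therefore hold uniformly in a small neighborhood.

* Inequality (6) holds, and $q_j>0$ for j ≥ 2, since $q_j=2\omega w_j$ at β′ = 0.
* Ψ is strongly convex on two fixed balls in G around $\pm\tau_0u$, which contain $\pm\tau u$.
* On the rest of G, Ψ exceeds $\Psi(\tau u)$ by a positive constant.

The points $\pm\tau u$ are critical and have equal values. Hence, for some $c_2>0$,

$$\Psi(v)-\Psi(\tau u)\ge c_2\operatorname{dist}(v,\{\pm\tau u\})^2\tag{7}$$

on G. For $v\in\mathcal P$ with nearest point $\bar v\in G$, inequalities (3) and (6) give

$$\Psi(v)-\Psi(\bar v)\ge(\rho c_0/2)\,\|v-\bar v\| .$$

So (7) holds on all of $\mathcal P$ after decreasing $c_2$. Fix a sufficiently small rational $\beta'\in(0,\lambda]$ and a sufficiently small interval for τ around $\tau_0$.

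*Step 5: Payoffs.* By (F2), there are payoffs with r = 0 and $f_j'(x_j)=\varphi_j(x_j-x_j^0)$. For this site, $F_0(x)+|x|$ equals Ψ(v) plus a bounded quantity depending only on τ.

Add a second site whose attacker payoffs are zero and whose defender payoffs are all equal. Its cost is a constant of our choice. Take

$$\mu=1,\qquad b=|x^0|+s_0,\qquad \gamma=2\tau\Big|\sum_ju_j\Big| .$$

Choose the constant so that, for coverages x and x′ of the two sites, the left side of (2) equals

$$\Psi(v)-\Psi(\tau u)+(|x'|-s_0).$$

Now (7) implies (2), and the left side vanishes at $v=\pm\tau u$, $|x'|=s_0$.

Scaling the defender payoffs, μ and c by a common constant puts all payoffs in [−1, 1]. They are given by fixed formulas in τ and exponentials, with denominators bounded away from zero, so they are computable as required. □

Lemmas 1 and 3 give the general lower bound.

**Theorem 3.** *Fix λ > 0 and a family $\mathcal A$ that is not neutral. Finding an ε-optimal strategy for SITES($\mathcal A$) is NP-hard when ε is given in binary. Under SETH, it cannot be done in time $\mathrm{poly}(L)\,\varepsilon^{-1/2+\zeta}$ for any ζ > 0.*

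## 5. UPPER BOUNDS: BINARY SEARCH + BUDGET SPLITTING

Both algorithms use two routine reductions.

*Binary search.* It suffices to minimize $F_r$ within additive error $\varepsilon e^{-10\lambda}$. Since $D\ge e^{-10\lambda}$, the resulting strategy has utility at least r−ε whenever $r\le p^*$. Accept r if this utility, evaluated within ε, is at least r−2ε. Every $r\le p^*$ is accepted, and every accepted r comes with a strategy worth at least r−3ε. Bisection on [−10, 10] thus finds a 4ε-optimal strategy with O(log 1/ε) subproblems.

*Single sites.* For one site, consider minimizing $F_r(x)+\mu|x|$ over $\mathcal P$, possibly with a constraint $|x|\le s$ or $|x|=s$. This can be done within error ξ in time polynomial in log(1/ξ) and the length of the data.

To see this, replace the exponentials by Taylor polynomials of degree O(log 1/ξ). In fixed dimension, feasibility of polynomial inequalities is decidable in time polynomial in their number, degree and bit length [9]. Bisection on the value and the coordinates locates a tiny box containing a near-optimal feasible point. Linear programming then finds a rational feasible point in that box.

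### 5.1 Neutral Constraints

Write F for the cost $F_r$ of a single site. The function $F(x)+\mu|x|$ can have several separate minimizers. The key fact is that they all use the same amount of resources.

**Lemma 4.** *If $\mathcal A$ is neutral and μ ≥ 0, all minimizers of $F(x)+\mu|x|$ over $\mathcal P$ have the same total coverage.*

PROOF. Given a minimizer x, define a continuous, strictly increasing function $\varphi_i^x$ as follows. It equals $f_i'$ on $(-\infty,\hat x_i]$ and is affine on $[\hat x_i,\infty)$. Its slope there is chosen so that $\varphi_i^x(x_i)=f_i'(x_i)$, which is possible by (F1).

Given two minimizers x and y, put $\varphi_i^\tau=(1-\tau)\varphi_i^x+\tau\varphi_i^y$ for τ ∈ [0, 1]. Let z(τ) be the unique minimizer over $\mathcal P$ of the strictly convex function

$$\sum_i\int_0^{z_i}(\varphi_i^\tau(t)+\mu)\,dt .$$

Then z(τ) is continuous in τ. The first-order conditions give z(0) = x and z(1) = y.

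The *type* of τ consists of the smallest face containing z(τ) and the set $I=\{i:z_i(\tau)>\hat x_i\}$. Each i ∈ I is locked at z(τ), because its partial derivative is positive.

Suppose that τ and τ′ have the same type, and write z = z(τ) and z′ = z(τ′). Then z′−z lies in the space V of their common face, and both gradients are orthogonal to V. Every vector of a subspace is a sum of support-minimal vectors of that subspace whose nonzero entries agree with it in sign [10]. Decompose z′−z into exchanges in this way.

If one of these exchanges d avoided I, orthogonality would give

$$0=\sum_i d_i\,\big(f_i'(z_i')-f_i'(z_i)\big).$$

This is impossible. On the support of d, we have $d_i(z_i'-z_i)>0$ and $z_i,z_i'\le\hat x_i$, so every term is positive by (F1).

Each exchange in the decomposition therefore moves a locked target, and has coordinate sum zero by neutrality. Hence |z| = |z′|. There are finitely many types, so the continuous function |z(τ)| takes finitely many values. It is therefore constant. □

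**Lemma 5.** *If $\mathcal A$ is neutral, then $h(s)=\min\{F(x):x\in\mathcal P,\ |x|\le s\}$ is convex on $[s_0,k]$.*

PROOF. Let s(μ) be the common total in Lemma 4. Limits of minimizers are minimizers, so s(μ) is continuous.

Fix a constant $\Lambda>k\max_{i,\,t\in[0,1]}|f_i'(t)|$. In a mixture representing x, the assignments of size above $s_0$ have total weight at most $|x|-s_0$. Replacing them by an assignment of size $s_0$ shows that $s(\Lambda)=s_0$.

Every $s\in[s_0,s(0)]$ thus equals s(μ) for some μ ≥ 0, and h has a supporting line of slope −μ there. At every $s\ge s(0)$ it has a horizontal supporting line. A function with a supporting line at every point is convex. □

**Theorem 4.** *Fix λ > 0 and a neutral family $\mathcal A$. An ε-optimal strategy for SITES($\mathcal A$) can be found in time $\mathrm{poly}(L,\log(1/\varepsilon))$.*

PROOF. Assume M ≤ nk, and let $h_j$ be the function of Lemma 5 for site j. Maintain multipliers $\mu^-<\mu^+$ and vectors $s^-,s^+$ with

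$$\sum_js_j^-\ge M\ge\sum_js_j^+,$$

such that $s_j^\pm$ minimizes $h_j(s)+\mu^\pm s$ within ξ. Start from $\mu^-=0$, $s_j^-=k$ and $\mu^+=\Lambda$, $s_j^+=s_0$. Bisect on μ, using the single-site routine, until $\mu^+-\mu^-\le\xi$.

Take the convex combination s of $s^-$ and $s^+$ whose sum is M. By Lemma 5, each $s_j$ minimizes $h_j(s)+\mu^+s$ within (k+1)ξ. Summing over j shows that $\sum_jh_j(s_j)$ is within n(k+1)ξ of the minimum of $F_r$. Solve each site with budget $s_j$, and take ξ a small constant multiple of ε/n. □

### 5.2 Arbitrary Constraints

We first show that the sites' budgets can be restricted to a grid with only a second-order loss.

**Lemma 6.** *In SITES($\mathcal A$) or FULL, requiring every site total $|x^j|$ to be a multiple of 1/K raises the minimum of $F_r$ by $O(n/K^2)$.*

PROOF. Vertices of $\mathcal P$ have integer totals. So, for an integer l, every vertex of $\mathcal P\cap\{l\le|x|\le l+1\}$ has total l or l+1. Any point of $\mathcal P$ with a fractional total therefore lies on a segment in $\mathcal P$ whose endpoints have consecutive integer totals.

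Take a minimizer, put $S_j=K\sum_{i\le j}|x^i|$, and draw ω uniformly from [0, 1). Move $x^j$ along its segment until its total is

$$\frac{\lfloor S_j+\omega\rfloor-\lfloor S_{j-1}+\omega\rfloor}{K}.$$

Sites with integer totals do not move. The new point satisfies the budget, with equality if the old one did. Each coordinate moves by at most 1/K, with mean zero. Since the $f_i''$ are bounded, the expected increase in $F_r$ is $O(n/K^2)$. □

**Theorem 5.** *Fix λ > 0 and any family $\mathcal A$. An ε-optimal strategy for SITES($\mathcal A$), or for FULL, can be found in time $\mathrm{poly}(L,\log(1/\varepsilon))\cdot\varepsilon^{-1/2}$.*

PROOF. Take $K=\Theta(\sqrt{n/\varepsilon})$. For each site, compute

$$\bar h(s)=\min\{F(x):x\in\mathcal P,\ |x|=s\}$$

within error ξ at the O(K) grid points. By Lemma 6, it remains to choose one grid point per site. A dynamic program does this with n min-plus convolutions on tables of length O(nK). We show that each convolution needs only O(nK log(nK)) arithmetic operations.

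The functions $\bar h$, with the payoffs and r as parameters, form a definable family in the real exponential field. This structure is o-minimal [13]. By C² cell decomposition and uniform finiteness [6], there is a constant depending only on $\mathcal A$ that bounds the number of intervals and points needed to split $\bar h$ into convex and concave pieces.

The computed sequence can therefore be split into O(1) runs, in each of which the second differences are all at least −4ξ or all at most 4ξ. A greedy scan finds such a split. Adding $2\xi l^2$ or $-2\xi l^2$ to the l-th entry makes each run exactly convex or concave. This adds error $O(\xi K^2)$ per site, so we take ξ a small multiple of $\varepsilon/(nK^2)$.

Convolving a table t with a run a means finding the row minima of the matrix $t[j]+a[i-j]$, which is defined on a diagonal band. Each square submatrix inside the band is Monge or inverse Monge, so its row minima can be found in time linear in its side [2]. Partition the band into maximal dyadic squares. There are $O(nK/2^l)$ squares of side $2^l$, which gives the claimed bound. □

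Theorems 3, 4 and 5 together give the classification.

**Corollary 2 (Dichotomy).** *Fix a nonempty $\mathcal A\subseteq\{0,1\}^k$ and a rational λ > 0, with payoffs in [−10, 10].*

*(a) If $\mathcal A$ is neutral, SITES($\mathcal A$) is solvable to accuracy ε in time $\mathrm{poly}(L,\log(1/\varepsilon))$.*

*(b) Otherwise it is NP-hard for ε given in binary. It is solvable in time $\mathrm{poly}(L,\log(1/\varepsilon))\cdot\varepsilon^{-1/2}$ and, under SETH, not in time $\mathrm{poly}(L)\,\varepsilon^{-1/2+\zeta}$ for any ζ > 0.*

Under SETH, no fixed site constraint has an optimal accuracy exponent other than 0 or 1/2. The boundary also differs from that of Theorem 1. For example, "cover exactly two of three targets" does not allow withdrawal and so can trap GOSAQ. It is neutral, however, and Theorem 4 solves any number of such sites to high precision.

## 6. CONCLUSION

This paper locates three limits on the guarantees of [16]: (i) local optimization is correct for all payoffs exactly on the families that allow withdrawal; (ii) requiring full use of the budget makes the otherwise unconstrained problem NP-hard; and (iii) for fixed site constraints, bounded payoffs and fixed λ, neutrality separates polylogarithmic dependence on 1/ε from the exponent 1/2, which is optimal under SETH.

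The lower bounds concern high accuracy, and Theorem 5 shows that moderate accuracy remains affordable in these games. The dichotomy does not cover sites of growing size or sites that share targets. Classifying those cases remains open.
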